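# The Exact Price of Variable Selection in Censored Linear Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Dicker and Zhao introduced a Dantzig selector for right-censored linear regression. They bounded its squared $\ell_2$ error by a multiple of $V\log p/n$ when a fixed number $V$ of the $p$ covariates are relevant. This paper gives a bound that is sharp to the constant. We construct an adaptive Dantzig selector with squared error at most
$$\{2+o_p(1)\}\log(p/V)\,\mathrm{tr}(\mathcal I_A^{-1})/n,$$
where $\mathcal I_A$ is the semiparametric efficient information of the true submodel. The result covers the whole range $p/V\to\infty$, $V\log(p/V)=o(n)$. Covariates may be correlated, censoring may depend on them in an unknown way, and the unknown error density needs only finite Fisher information. No estimator improves the constant 2 uniformly, even if the error and censoring distributions are known. We also prove a finite sample bound of order $V\log(ep/V)/n$.

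KEY WORDS: Accelerated failure time model; Adaptive Dantzig selector; Efficient information; Risk inflation; Sharp constant.

RUNNING TITLE: Sharp Error Bounds for Censored Regression

## 1 Introduction

Genomic survival studies record far more covariates than patients, and many of the survival times are censored. The censored linear model is attractive for such data because its coefficients act directly on the log survival time and its error distribution is left unspecified. A basic question is how much accuracy is lost because the relevant covariates are not known in advance.

For uncensored data with normal errors, precise answers are available. Under orthogonal designs the loss is a factor $2\log p$ (Donoho and Johnstone, 1994; Foster and George, 1994). For independent standard normal covariates, Su and Candès (2016) showed that the best uniform bound on the squared error is $2\sigma^2V\log(p/V)/n$, and Guo et al. (2024) obtained the same constant in expectation. The Dantzig selector of Candès and Tao (2007) attains the order $V\log p/n$ for more general designs.

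Less is known under censoring. Efficient estimators exist in fixed dimension (Zeng and Lin, 2007), as do oracle results for penalized rank estimators (Xu et al., 2010; Seon et al., 2026). High-dimensional theory covers a known censoring threshold (Müller and van de Geer, 2016; Jacobson and Zou, 2024), Kaplan-Meier weighted least squares (Chai et al., 2019) and censored quantile regression (He et al., 2022). The closest work is that of Li, Dicker and Zhao (2014), hereafter LDZ. Their Proposition 2 states that, for fixed $V$, a Buckley-James Dantzig selector satisfies with high probability
$$\|\hat\beta-\beta_0\|^2\le \frac{36(1+a)V\log p}{n(\delta_{2V}-\theta_{V,2V})^2}.$$
Here $a>0$ is a tuning constant, and $\delta_{2V},\theta_{V,2V}$ are restricted isometry and orthogonality constants of the Buckley-James slope matrix. Their proof absorbs an $o(n^{-3/8})$ remainder into a term of order $\sqrt{\log p/n}$, which is not justified for polynomial $p$, so we do not rely on it. To our knowledge, no sharp constant has been obtained for this semiparametric model.

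We find that the price of not knowing the model is a factor $2\log(p/V)$, measured against the efficiency bound of the true submodel. The result has four features. First, it involves the efficient information, although neither the error density nor the censoring mechanism is modelled. Second, $V$ may grow almost linearly in $n$, and $p$ almost exponentially. Third, the information matrix need only be well conditioned; neither it nor its inverse has to be sparse. Finally, the matching lower bound holds for every design, error density and censoring mechanism that satisfies our conditions. The selector that achieves this is built from a weighted log-rank function in place of the Buckley-James function.

Section 2 describes the model. Section 3 gives an initial estimator and its finite sample bound. Section 4 constructs the selector and states the main results. Section 5 treats tuning and computation, and Section 6 discusses limitations. The Appendix contains the proofs.

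## 2 Censored Linear Regression and the Efficient Information

Let $(X_i,C_i,\epsilon_i)$, $i\le n$, be iid, with $X_i\in\mathbf R^p$, $C_i\in(-\infty,\infty]$, and $\epsilon_i$ independent of $(X_i,C_i)$. The response is
$$Y_i=X_i'\beta_0+\epsilon_i, \tag{1}$$
and we observe $X_i$, $Y_i^*=Y_i\wedge C_i$ and $\delta_i=1\{Y_i\le C_i\}$. Let $A=\{j:\beta_{0j}\ne0\}$ and $V=|A|\ge1$. We write $P_\beta$ for the law obtained on replacing $\beta_0$ by $\beta$ in (1), and put $e_i(\beta)=Y_i^*-X_i'\beta$ and $c_i(\beta)=C_i-X_i'\beta$.

The errors have density $f$, distribution function $F$, survival function $S$ and hazard $\lambda=f/S$. Let $\phi=-\lambda'/\lambda$ where $f>0$, and $\phi=0$ elsewhere. Define
$$G_\beta(t)=P\{c(\beta)\ge t\},\qquad \mu_\beta(t)=E\{X\mid c(\beta)\ge t\},$$
$$\Gamma_\beta(t)=E[\{X-\mu_\beta(t)\}^{\otimes2}1\{c(\beta)\ge t\}],$$
where $x^{\otimes 2}=xx'$ and $\mu_\beta(t)=0$ if $G_\beta(t)=0$. The efficient information (Ritov and Wellner, 1988) is
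$$\mathcal I(\beta)=\int\phi(t)^2\,\Gamma_\beta(t)f(t)\,dt,\qquad \mathcal I=\mathcal I(\beta_0). \tag{2}$$
For a matrix $M$, let $M_A$ be the principal submatrix indexed by $A$, and $M_A^{-1}=(M_A)^{-1}$. If $A$ were known and of fixed size, an efficient estimator would have asymptotic covariance $\mathcal I_A^{-1}/n$. Our benchmark is therefore $\mathrm{tr}(\mathcal I_A^{-1})/n$.

Appendix A.0 lists three conditions: $X$ is sub-Gaussian with constant $K$, $f$ has finite Fisher information, and the eigenvalues of $\mathcal I$ lie in $[1/K,K]$. The errors need have no moments, and $C$ need have no density.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\bar T$ for the complement of $T$, and $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ for the ordered absolute entries of $x$. Also, $\|M\|_{(d)}$ is the maximum of $|u'Mv|$ over unit vectors $u,v$ with at most $d$ nonzero entries each.

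## 3 An Initial Estimator and its Non-asymptotic Error Bound

We combine the convex Gehan loss (see Jin et al., 2003) with the sorted $\ell_1$ norm $|\beta|_*=\sum_j\sqrt{\log(ep/j)}\,|\beta|_{(j)}$ (Bogdan et al., 2015; Bellec et al., 2018). Let $\tilde\beta$ minimize
$$\frac1{n(n-1)}\sum_{i\ne k}\delta_i\{e_k(\beta)-e_i(\beta)\}_++\gamma_0|\beta|_*,\qquad \gamma_0=c_0K/\sqrt n, \tag{3}$$
where $c_0$ is a sufficiently large absolute constant.

**Proposition 1** *Assume Conditions 1–3. There is a constant $K_1$, depending only on $K$ and $f$, such that if $n\ge K_1V\log(ep/V)$, then*
$$P\left\{\|\tilde\beta-\beta_0\|^2\le K_1\frac{V\log(ep/V)}{n}\right\}\ge1-(ep/V)^{-V}.$$

This already replaces $\log p$ by $\log(ep/V)$ and lets $V$ grow, with a penalty that does not involve $V$. The proof follows the approach to Lipschitz losses of Alquier et al. (2019). It does not give the best constant, and the Gehan weight is in general inefficient.

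## 4 An Adaptive Dantzig Selector with the Sharp Constant

The selector uses $K$, a number $L$ and an integer $d$. We assume
$$p/V\to\infty,\qquad L\ge\log(ep/V),\qquad V\le d\le p,\qquad dL/n\to0. \tag{4}$$
Put
$$m=\lfloor\log\min\{L,n/(dL)\}\rfloor,\qquad N=\lfloor n/m^2\rfloor,\qquad \tau=\sqrt{L/n}.$$
Split the sample into $m+5$ small folds of size $N$ and one main fold of size $n_*=n\{1-O(1/m)\}$. Each fold is used once.

On the first small fold, compute (3) with $N$ in place of $n$, and set to zero the entries of absolute value at most $\tau$. Call the result $b$. For the rest of this section, $e_i=e_i(b)$.

### 4.1 Estimating the Efficient Score

The efficient log-rank weight is $\phi$ (Tsiatis, 1990). Following Bickel (1982), we estimate it on a small part of the sample.

On the second fold, let $\hat y(t)$ be the fraction of subjects with $e_i\ge t$, and $\hat Q(t)$ the fraction with $e_i\le t$ and $\delta_i=1$. With $a=m^{-16}$, put
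$$\hat\lambda(t)=\{\hat Q(t)-\hat Q(t-a^4)\}\Big/\int_{t-a^4}^t\hat y(s)\,ds .$$
Divide the line into cells $(t-a,t]$, $t\in a\mathbf Z$. Call a cell *regular* if $\hat y(t)\ge1/m$ and $\hat\lambda(t)\ge1/m$, and assign it the value
$$\phi^\dagger=\{\hat\lambda(t-a)-\hat\lambda(t)\}/\{a\hat\lambda(t)\}.$$
A regular cell is *retained* if $|\phi^\dagger|\le m$. On retained cells put $\hat\phi=\phi^\dagger$ and $\hat w=\hat\phi/\hat y$. Elsewhere put $\hat\phi=\hat w=0$.

On any later fold, of size $n_0$, define
$$U=\frac1{n_0(n_0-1)}\sum_{i\ne k}\delta_i\hat w(e_i)(X_i-X_k)1\{e_k\ge e_i\},$$
$$\hat H=\frac1{2n_0(n_0-1)}\sum_{i\ne k}\delta_i\hat\phi(e_i)\hat w(e_i)(X_i-X_k)^{\otimes2}1\{e_k\ge e_i\}.$$
These estimate the efficient score at $b$ and the efficient information. Using $\hat H$ from the third fold, let $\Omega$ solve
$$\text{minimize }\|\Omega-\hat H\|_{(d)}\ \text{ over symmetric }\Omega\text{ with eigenvalues in }[1/(2K),2K]. \tag{5}$$
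Each later fold supplies a vector $Z=\Omega b+U$, which acts as a noisy observation of $\Omega\beta_0$.

### 4.2 Screening and the Selector

Adjusting the $j$th score for all other covariates gives variance $(\mathcal I^{-1})_{jj}$, which can exceed $(\mathcal I_A^{-1})_{jj}$ by a constant factor. We therefore adjust only within a screened set.

For a set $T$, let $\Pi_T$ be the $p\times p$ matrix with $\Omega_T^{-1}$ in the $T\times T$ block and zeros elsewhere. Let $T_0$ be the support of $b$. Using $Z^{(1)},\dots,Z^{(m+1)}$ from new small folds, define
$$T_k=T_{k-1}\cup\{j:|(Z^{(k)}-\Omega\Pi_{T_{k-1}}Z^{(k)})_j|>\tau/m^2\},\qquad k=1,\dots,m,$$
$$T=\{j:|(\Pi_{T_m}Z^{(m+1)})_j|>\tau/m\}. \tag{6}$$
The forward steps are a form of stagewise orthogonal matching pursuit (Donoho et al., 2012). The overall plan follows the screen-and-clean methods of Wasserman and Roeder (2009) and Ji and Jin (2012).

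The thresholds are low, and $T$ may have more than $n$ elements. However, all but $o(V)$ of its irrelevant members enter by chance, each with small probability. Such covariates are nearly uncorrelated with those in $A$, so adjusting for them costs nothing to first order.

For $j\in T$, let $v_j$ be the $j$th column of $\Pi_T$, and let $\hat\sigma_j^2=v_j'\hat Hv_j$, with $\hat H$ from the last small fold. Let $U^*$ come from the main fold, and put $W_j=v_j'(\Omega b+U^*)$. Let $R_j$ be the rank of $|W_j|/\hat\sigma_j$ in decreasing order, with ties broken by index. Put
$$\gamma_k^2=2(1+1/m)\log_+(p/k)+L/m,\qquad k\ge1 .$$
The adaptive Dantzig selector $\hat\beta$ solves
$$\begin{array}{ll}\text{minimize}&\sum_j|\beta_j|\\ \text{subject to}&\beta_{\bar T}=0,\quad |v_j'\{U^*-\Omega(\beta-b)\}|\le\hat\sigma_j\gamma_{R_j}/\sqrt{n_*},\quad j\in T.\end{array} \tag{7}$$
We set $\hat\beta=0$ if any step is undefined. When $\beta_{\bar T}=0$ we have $v_j'\Omega\beta=\beta_j$, so
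$$\hat\beta_j=\mathrm{sgn}(W_j)\,(|W_j|-\hat\sigma_j\gamma_{R_j}/\sqrt{n_*})_+,\qquad j\in T. \tag{8}$$
Rank-dependent soft thresholding of this kind appears for normal means in Su and Candès (2016, Section 2.3).

### 4.3 The Sharp Error Bound and its Optimality

**Proposition 2** *(sharp upper bound) Under Conditions 1–3 and (4),*
$$n\|\hat\beta-\beta_0\|^2\le\sum_{j\in A}\min\left\{n\beta_{0j}^2,\ 2\log(p/V)(\mathcal I_A^{-1})_{jj}\right\}+o_p(VL). \tag{9}$$
*In particular, if $L=O\{\log(p/V)\}$, then*
$$\|\hat\beta-\beta_0\|^2\le\{2+o_p(1)\}\log(p/V)\,\frac{\mathrm{tr}(\mathcal I_A^{-1})}{n}. \tag{10}$$

No bound on the size of the nonzero coefficients is assumed. The proposition holds along every sequence of models satisfying its conditions, so for fixed $K$ and $f$ it is uniform in $\beta_0$ and in the law of $(X,C)$.

**Proposition 3** *(matching lower bound) Assume Conditions 1 and 2, and Condition 3 for $\mathcal I(0)$. Let $p/V\to\infty$ and $V\log(p/V)/n\to0$. For each $\eta>0$ there are finite sets $\Theta_n$, consisting of vectors with exactly $V$ nonzero entries and squared norm $O\{V\log(p/V)/n\}$, such that*
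$$\inf_{\check\beta}\max_{\beta\in\Theta_n}P_\beta\left[\|\check\beta-\beta\|^2>(2-\eta)\log(p/V)\,\frac{\mathrm{tr}\{\mathcal I(\beta)_{A(\beta)}^{-1}\}}n\right]\to1 .$$
*Here $A(\beta)$ is the support of $\beta$. The infimum is over all estimators, including those that use $f$, the law of $(X,C)$ and every $C_i$.*

By Lemma 1, Condition 3 holds throughout $\Theta_n$ for large $n$, with $2K$ in place of $K$. The two propositions therefore apply to the same models, and the factor $2\log(p/V)$ is exact.

**Corollary 1** *Suppose also that $V\to\infty$ and that the coordinates of $X$ are independent with mean zero and variance one. Then the trace in (10) and in Proposition 3 may be replaced by $V/E\{\delta\phi(\epsilon)^2\}$, with the expectation taken at the true parameter.*

For uncensored normal errors this gives $2\sigma^2V\log(p/V)/n$, the bound of Su and Candès (2016). For extreme value errors with scale $\sigma$, the family simulated by LDZ, we have $\phi\equiv-1/\sigma$. The sharp bound is then
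$$\frac{2\sigma^2V\log(p/V)}{nP(\delta=1)},$$
so the censoring mechanism enters only through the expected number of events.

## 5 Computational Considerations

### 5.1 Tuning Parameters

The choice $L=\log(ep)$, $d=\min\{p,\lfloor n/(L\log n)\rfloor\}$ does not involve $V$. For any fixed $c>0$, it yields (10) simultaneously for all $V\le\min(d,p^{1-c})$ as $p\to\infty$. In the remaining cases it suffices to know $\log(p/V)$ up to a constant factor, together with an upper bound $d$ that satisfies (4). Any valid constant $K$ may be used, and it does not affect the leading term.

### 5.2 Implementation

Only (5) is combinatorial. The other steps are a convex program, matrix inversion and sorting.

If $d^2\log(ep)/n\to0$, one may replace $\|\cdot\|_{(d)}$ in (5) by the entrywise maximum norm $\|\cdot\|_{(1)}$, and include $n/\{d^2\log(ep)\}$ in the minimum that defines $m$. Then (5) is a semidefinite program of polynomial size, and Proposition 2 still holds (see the proof of Lemma 3). This covers the regime of LDZ, where $V$ is fixed and $p$ is polynomial in $n$.

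## 6 Discussion

Three limitations should be noted. First, the constant is asymptotic and the remainder in (9) may decay very slowly. The folds and bandwidths were chosen for the proof, and we make no claim about performance in moderate samples.

Second, our design conditions and those of LDZ are not nested. They assume bounded covariates and a restricted isometry condition. We allow unbounded and strongly correlated covariates, but control all directions. Our results also concern a new selector, and say nothing about the Buckley-James selector itself.

Finally, we do not know whether (10) can be attained in polynomial time for general designs when $V$ exceeds $\sqrt{n/\log p}$. The convex program (3) attains the optimal order in that range.

## Reference

Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* 47, 2117–2144.

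Bellec, P., Lecué, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46, 3603–3642.

Bickel, P. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Statist.* 9, 1103–1140.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2313–2351.

Chai, H., Zhang, Q., Huang, J. and Ma, S. (2019). Inference for low-dimensional covariates in a high-dimensional accelerated failure time model. *Statist. Sinica* 29, 877–894.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Donoho, D., Tsaig, Y., Drori, I. and Starck, J.-L. (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inform. Theory* 58, 1094–1121.

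Efron, B. and Johnstone, I. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* 18, 38–62.

Foster, D. and George, E. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* 22, 1947–1975.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. *Ann. Statist.* 50, 2899–2924.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Jacobson, T. and Zou, H. (2024). High-dimensional censored regression via the penalized Tobit likelihood. *J. Bus. Econom. Statist.* 42, 286–297.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* 40, 73–103.

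Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. *Biometrika* 90, 341–353.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Li, Y., Dicker, L. and Zhao, S. D. (2014). The Dantzig selector for censored linear regression models. *Statist. Sinica* 24, 251–268. Our numbering and comments refer to the manuscript version, *A New Class of Dantzig Selectors for Censored Linear Regression Models*.

Müller, P. and van de Geer, S. (2016). Censored linear model in high dimensions. *TEST* 25, 75–92.

Ritov, Y. and Wellner, J. (1988). Censoring, martingales, and the Cox model. *Contemp. Math.* 80, 191–219.

Seon, S., Bandyopadhyay, D., Park, S., Kim, D. and Choi, T. (2026). Censored broken adaptive ridge rank regression via induced smoothing. arXiv:2606.31094.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44, 1038–1068.

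Tsiatis, A. (1990). Estimating regression parameters using linear rank tests for censored data. *Ann. Statist.* 18, 354–372.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37, 2178–2201.

Xu, J., Leng, C. and Ying, Z. (2010). Rank-based variable selection with censored data. *Stat. Comput.* 20, 165–176.

Zeng, D. and Lin, D. Y. (2007). Efficient estimation for the accelerated failure time model. *J. Amer. Statist. Assoc.* 102, 1387–1396.

## Appendix

### A.0: Regularity Conditions

The constant $K\ge1$ and the density $f$ are fixed. Everything else may depend on $n$.

1. $E\exp\{(u'X)^2/K^2\}\le2$ for every unit vector $u$.
2. $f$ is absolutely continuous and $I_f=\int (f')^2/f<\infty$.
3. The eigenvalues of $\mathcal I$ lie in $[1/K,K]$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constants denoted by $\kappa$, depend only on $K$ and $f$ unless stated otherwise.

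Under Condition 2, $\sqrt f$ is locally absolutely continuous with square integrable derivative. Hence $f$ is bounded, vanishes at $\pm\infty$ and is Hölder continuous of order $1/2$, and $f'$ is integrable. The last fact gives, for one observation,
$$\|P_\beta-P_{\bar\beta}\|_{TV}\lesssim\|\beta-\bar\beta\|. \tag{11}$$
The Cauchy-Schwarz inequality and differentiation in $c$ give, respectively,
$$\frac{f(c)^2}{S(c)}\le\int_c^\infty\frac{(f')^2}{f},\qquad i(c):=\int_{-\infty}^c\phi^2f=\int_{-\infty}^c\frac{(f')^2}{f}+\frac{f(c)^2}{S(c)}, \tag{12}$$
with $0/0=0$. In particular $\int\phi^2f=I_f$ (Efron and Johnstone, 1990).

We use *Hoeffding's averaging argument* (Hoeffding, 1963). A U-statistic on $n_0$ subjects is an average, over permutations, of means of $\lfloor n_0/B\rfloor$ independent copies of the same statistic on $B$ subjects. By Jensen's inequality, exponential moment bounds for such means also hold for the U-statistic. Standard sub-Gaussian bounds, Bernstein's inequality and net arguments are as in Vershynin (2018).

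### A.1: Lemma 1 and the Proof

Let $\mathcal J(\beta)=E[X^{\otimes2}i\{c(\beta)\}]$, the information when $f$ is known.

**Lemma 1** *Assume Conditions 1 and 2.*

*(a) For unit $u$, the function $u'\Gamma_\beta(t)u$ is nonincreasing, at most $K^2$, and $\lesssim G_\beta(t)^{1/2}$. Moreover,*
$$E[(X_1-X_2)^{\otimes2}1\{c_1(\beta)\wedge c_2(\beta)\ge t\}]=2G_\beta(t)\Gamma_\beta(t). \tag{13}$$

*(b) $\mathcal J(\beta)-\mathcal I(\beta)$ is positive semidefinite with trace $O(1)$.*

*(c) $\|\mathcal I(\beta)-\mathcal I(\bar\beta)\|$ and $\|\mathcal J(\beta)-\mathcal J(\bar\beta)\|$ tend to zero with $\|\beta-\bar\beta\|$, at a rate depending only on $K$ and $f$.*

Proof: We have
$$u'\Gamma_\beta(t)u=\min_xE[(u'X-x)^21\{c(\beta)\ge t\}]. \tag{14}$$
This gives monotonicity. Taking $x=0$ gives both bounds, and expanding the square gives (13).

By the Cauchy-Schwarz inequality, $G_\beta(u'\mu_\beta)^2\le K^2$ for every unit $u$, so $G_\beta\|\mu_\beta\|^2\le K^2$. Part (b) follows because $\mathcal J(\beta)-\mathcal I(\beta)=\int\phi^2G_\beta\mu_\beta^{\otimes2}f$.

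For (c), let $\pi(t)$ be the probability that exactly one of $c(\beta),c(\bar\beta)$ is at least $t$. Then $\int\pi(t)\,dt\lesssim\|\beta-\bar\beta\|$. If $G_\beta(t)\le\pi(t)^{1/2}$, then $u'\Gamma_{\bar\beta}(t)u\lesssim\pi(t)^{1/4}$ by (a). Otherwise $(u'\mu_\beta)^2\lesssim\pi^{-1/2}$, and using $x=u'\mu_\beta$ in (14) for $\bar\beta$ gives $u'\Gamma_{\bar\beta}u\le u'\Gamma_\beta u+O(\pi^{1/2})$. By symmetry, $\|\Gamma_\beta-\Gamma_{\bar\beta}\|\lesssim\pi^{1/4}$. The corresponding uncentered matrices differ by $O(\pi^{1/2})$.

Finally, for any $x>0$,
$$\int\phi^2\pi^{1/4}f\le x^{1/4}I_f+\int_{\{\pi>x\}}\phi^2f,$$
and $\{\pi>x\}$ has Lebesgue measure $O(\|\beta-\bar\beta\|/x)$. □

### A.2: Proof of Proposition 1

Put $\Lambda^2=\sum_{j\le V}\log(ep/j)$, which lies between $V\log(ep/V)$ and $2V\log(ep/V)$. Let $\mathcal R_n(u)$ be the change in the Gehan loss from $\beta_0$ to $\beta_0+u$, and let $\mathcal R=E\mathcal R_n$. In this proof $e_i,c_i,G,\Gamma$ are evaluated at $\beta_0$.

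*Curvature.* Condition 3 and Lemma 1(a) give $I_f\ge K^{-3}$. Choose $t_0$ with $i(t_0)=1/(2K^3)$. Then $F(t_0)>0$, and for unit $u$,
$$1/K\le1/(2K)+I_f\,u'\Gamma(t_0)u .$$
So the smallest eigenvalue of $\Gamma(t_0)$ is bounded below, and by Lemma 1(a) so is $G(t_0)$.

For general $u$, put $D=u'(X_1-X_2)$. The kernel of $\mathcal R_n(u)$ is $\delta_1D1\{e_2\ge e_1\}$ plus a remainder that is nonnegative by convexity. Given the covariates and censoring times, the first term has mean $D\int_{-\infty}^{c_1\wedge c_2}fS$. This is antisymmetric in the two subjects, so its expectation is zero.

Suppose $\epsilon_1\vee\epsilon_2\le t_0\le c_1\wedge c_2$ and $\epsilon_1-\epsilon_2$ has the sign of $D$. Then the remainder equals $(|D|-|\epsilon_1-\epsilon_2|)_+$. For $0<x\le1$, cut a fixed bounded interval of positive probability below $t_0$ into $O(1/x)$ pieces of length at most $x$. The Cauchy-Schwarz inequality and symmetry give
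$$P(0<\epsilon_1-\epsilon_2\le x,\ \epsilon_1\vee\epsilon_2\le t_0)\gtrsim x .$$
On $\{c_1\wedge c_2\ge t_0\}$, the remainder therefore has conditional mean $\gtrsim\min(D^2,1)\ge D^2-|D|^3$. By (13), there is $s_0>0$, depending only on $K$ and $f$, such that
$$\mathcal R(u)\ge\kappa\|u\|^2\qquad\text{for }\|u\|\le s_0. \tag{15}$$

*Fluctuation.* Let $s=4\gamma_0\Lambda/\kappa$, with $\kappa$ from (15). This is at most $s_0$ when $K_1$ is large. Put
$$\mathcal B=\{u:\|u\|\le s,\ |u|_*\le4\Lambda s\},\qquad \mathcal Z=\sup_{\mathcal B}|\mathcal R_n-\mathcal R|.$$
The kernel is a 1-Lipschitz function of $D$ that vanishes at zero. Hoeffding's argument, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $\theta>0$,
$$Ee^{\theta\mathcal Z}\le E\exp\Big(4\theta\sup_{\mathcal B}|z'u|\Big).$$
Here $z$ is the average of $\lfloor n/2\rfloor$ independent copies of $X_1-X_2$ with random signs.

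Define
$$\Xi=\max_{j\ge V}\frac{\sqrt n\,(\sum_{k\le j}|z|_{(k)}^2)^{1/2}}{K\sqrt{j\log(ep/j)}}.$$
The $j$-sparse unit vectors have a $1/2$-net of size at most $(5ep/j)^j$, taken support by support. Also, $j\log(ep/j)$ is increasing in $j\le p$ and is at least $j$. A union bound therefore gives $P(\Xi>x)\le e^{-c_1x^2\Lambda^2}$ for $x$ above an absolute constant. Hence $Ee^{\Lambda^2\Xi}\le e^{c_2\Lambda^2}$, where $c_1,c_2$ here denote absolute constants.

Splitting $\sum_j|z|_{(j)}|u|_{(j)}$ at $j=V$ shows that $\sup_{\mathcal B}|z'u|\le5\Lambda sK\Xi/\sqrt n$. Taking $\theta=\Lambda\sqrt n/(20sK)$ and $c_0\ge20(c_2+1)$ yields
$$P(\mathcal Z>\gamma_0\Lambda s)\le e^{-\Lambda^2}.$$

*Localization.* The norm $|\cdot|_*$ is the maximum over all assignments of its weights to coordinates. Assign the $V$ largest weights to $A$ in the order of $|\beta_0|$, and the rest in the order of $|u|$. This gives
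$$|\beta_0+u|_*-|\beta_0|_*\ge|u|_*-2\Lambda\|u\|.$$
On $\{\mathcal Z\le\gamma_0\Lambda s\}$, the change in (3) at $u\in\mathcal B$ is thus at least
$$\kappa\|u\|^2+\gamma_0|u|_*-3\gamma_0\Lambda s.$$
This is positive on the boundary of $\mathcal B$. By convexity, every minimizer lies in $\beta_0+\mathcal B$. □

### A.3: Lemma 2 and the Proof

In A.3–A.6 we assume the conditions of Proposition 2. Assertions about random quantities hold with probability tending to one. When we condition on earlier folds, we do so on the events already established for them.

Call a quantity *negligible* if it is bounded by a deterministic sequence that is $o(m^{-k})$ for every $k$. Positive powers and multiplication by powers of $m$ preserve this property. By Markov's inequality, a nonnegative variable with negligible mean is negligible. Since $1/L$ and $dL/n$ are at most $e^{-m}$, both are negligible. We also use $\log(ep)\le V\log(ep/V)\le VL$.

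Put $\rho=\sqrt V\tau$ and $h=\beta_0-b$. Proposition 1 on the first fold gives $\|\tilde\beta-\beta_0\|\lesssim m\rho$. Thresholding adds at most $\rho$ to this error, and leaves at most $\|\tilde\beta-\beta_0\|^2/\tau^2$ nonzero entries outside $A$. Hence
$$\|h\|\lesssim m\rho,\qquad |T_0|\lesssim m^2V. \tag{16}$$
In particular $\|h\|$ is negligible. In A.3 and A.4, $e_i,c_i,G,\mu,\Gamma$ are evaluated at $b$, and $y=SG$.

**Lemma 2** *(a) We have $|\hat\phi|\le m$ and $|\hat w|\le m^2$. The total variation of $\hat w$ is $O(m^{20})$, and $\sup|\hat wy-\hat\phi|$ is negligible.*

*(b) $\|\int\hat\phi(\phi-\hat\phi)\Gamma f\|\lesssim m^{-4}$.*

*(c) $\|\int\hat\phi^2\Gamma f-\mathcal I\|=o(1)$.*

Proof: Under $P_b$, the means of $\hat y(t)$ and $\hat Q(t)$ are $y(t)$ and $\int_{-\infty}^t\lambda y$. By (11) and the Dvoretzky-Kiefer-Wolfowitz inequality, both estimators are, under the true law, within a negligible uniform distance of these functions.

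On the half-line $\{y\ge1/(2m)\}$ we have $S\ge1/(2m)$, so $|\lambda(t)-\lambda(s)|\lesssim m^2|t-s|^{1/2}$. Up to a negligible error, $\hat\lambda(t)$ is there a weighted average of $\lambda$ over $(t-a^4,t]$. Hence $|\hat\lambda-\lambda|\lesssim m^2a^2$ on this half-line.

A regular cell $J=(t-a,t]$ lies in the half-line and has $\lambda(t)\ge1/(2m)$. On $J$, both $\lambda/\lambda(t)$ and $S/S(t)$ equal $1+O(m^3a^{1/2})=1+O(m^{-5})$. Let a bar denote the $F$-average over a cell. Since
$$\lambda(t-a)-\lambda(t)=\int_J\phi f/S,\qquad \int_Jf=a\lambda(t)S(t)\{1+O(m^{-5})\},$$
we get $|\phi^\dagger-\bar\phi|\lesssim m^{-5}(1+\overline{|\phi|})$. Jensen's inequality then gives
$$\int_{\text{regular cells}}(\phi^\dagger-\bar\phi)^2f\lesssim m^{-10}. \tag{17}$$

Each regular cell has probability $\gtrsim a/m^2$ under $F$, so there are $O(m^{18})$ of them. On each retained cell, $\hat w$ is monotone and $\hat y\ge1/m$. This proves (a).

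For (b), replacing $\phi-\hat\phi$ by $\phi-\bar\phi$ costs $O(m^{-4})$ by (17). On each cell, $\int_J(\phi-\bar\phi)f=0$ and $\int_J|\phi-\bar\phi|f\lesssim a^{1/2}$. For unit $u$, the oscillations of the monotone function $u'\Gamma u$ over the cells sum to at most $K^2$. Since $\hat\phi$ is constant on cells, the remaining term is $O(ma^{1/2})$.

For (c), note that $\int(\bar\phi-\phi)^2f\to0$. Indeed, cell averaging is a contraction of $L_2(F)$, and it converges to the identity on continuous functions of compact support. With (17), this shows that the retained cells contribute $o(1)$ to $\int|\hat\phi^2-\phi^2|\,\|\Gamma\|f$.

The other cells are of three kinds.

- Those with $\hat y(t)<1/m$ form a half-line $(t_1-a,\infty)$. The integral of $Gf$ over it is at most $O(a)+y(t_1)=O(1/m)$.
- On the other irregular cells, $f\le\lambda\le2/m$, and $\int f1\{f\le2/m\}\to0$.
- Regular cells with $|\phi^\dagger|>m$ have total probability $O(m^{-2})$, by (17) and Chebyshev's inequality.

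So the integral of $Gf$ over all discarded cells tends to zero. Since $\phi^2$ is $F$-integrable, so does that of $\phi^2G^{1/2}f$. Lemma 1(a) now gives $\|\int\hat\phi^2\Gamma f-\mathcal I(b)\|=o(1)$, and Lemma 1(c) completes the proof. □

### A.4: Lemma 3 and the Proof

Condition on the first two folds, and put $g=EU$ and $H=E\hat H$.

**Lemma 3** *(a) $\|H-\mathcal I\|=o(1)$ and $\|g-Hh\|\lesssim m^{-4}\|h\|$.*

*(b) On a fold of size $n_0\ge N$, for every fixed $v\ne0$, we have $\mathrm{var}(v'U)\lesssim\|v\|^2/n_0$. Moreover, for $0\le x\le3\sqrt{VL}$,*
$$P\left\{\sqrt{n_0}\,|v'(U-g)|>x\sqrt{v'Hv}\right\}\le2\exp[-x^2\{1-O(m^{-2})\}/2].$$

*(c) $\|\Omega-H\|_{(d)}$ is negligible. So is the maximum of $|u'(\hat H-H)u|$ over any $p$ fixed unit vectors.*

Proof: (a) By (13), the mean of $\hat H$ under $P_b$ is $\int\hat\phi\hat wy\Gamma f$. By (11) and the Cauchy-Schwarz inequality, passing to $P_{\beta_0}$ changes this by $O(m^3\|h\|^{1/2})$ in operator norm. Hence
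$$\Big\|H-\int\hat\phi^2\Gamma f\Big\|\ \text{ is negligible}, \tag{18}$$
and Lemma 2(c) gives the first claim.

Put $x_i=X_i'h$ and $w_c(t)=\hat w(t)1\{t\le c_1\wedge c_2\}$. Given the covariates and censoring times, the kernel of $U$ has mean $(X_1-X_2)\Psi(x_1,x_2)$, where
$$\Psi(x_1,x_2)=\int w_c(t)f(t-x_1)S(t-x_2)\,dt .$$
The partial derivatives are
$$\partial_1\Psi=-\int w_c(t)f'(t-x_1)S(t-x_2)\,dt=\int f(t-x_1)\,d\{w_c(t)S(t-x_2)\},$$
$$\partial_2\Psi=\int w_c(t)f(t-x_1)f(t-x_2)\,dt .$$
Both are Hölder continuous of order $1/2$ with constant $O(m^{20})$. For $\partial_1\Psi$, use the first expression in $x_2$ and the second in $x_1$. Since $-f'S-f^2=\phi fS$ almost everywhere,
$$\Psi(x_1,x_2)-\Psi(x_2,x_1)=(x_1-x_2)\int w_c\phi fS+O(m^{20})(|x_1|+|x_2|)^{3/2}.$$
Symmetrizing in the two subjects and applying (13) gives
$$\Big\|g-\Big(\int\hat wy\phi\Gamma f\Big)h\Big\|\lesssim m^{20}\|h\|^{3/2}.$$
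Lemma 2(a,b) and (18) prove the second claim.

(b) Let $U_B$ be the statistic $U$ computed on $B=m^6$ subjects, and let $u$ be a unit vector. Write $k_{12}$ for its kernel. Under $P_b$ the kernel has mean zero, and direct calculation gives
$$E(k_{12}+k_{21}\mid\text{subject }1)=\int\hat wy\,(X_1-\mu)\,dM_1,$$
where $M_1(t)=\delta_11\{e_1\le t\}-\int_{-\infty}^t1\{e_1\ge s\}\lambda(s)\,ds$. By the martingale isometry, this vector has covariance $\int\hat w^2y^2\Gamma f$, which differs negligibly from $H$.

The kernel $u'k_{12}$ has second moment $O(m^4)$. The variance formula for U-statistics therefore gives
$$B\,\mathrm{var}(u'U_B)=u'Hu+O(m^{-2}).$$
This also holds under $P_{\beta_0}$. Indeed, the two laws of a block differ by $O(B\|h\|)$ in total variation, and $u'U_B$ has sub-Gaussian norm $O(m^2)$ under both.

For $|s|\le m^{-2}$, Taylor expansion gives
$$\log Ee^{su'(U_B-g)}\le\tfrac12s^2\,\mathrm{var}(u'U_B)+O(m^6|s|^3).$$
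Apply Hoeffding's argument with $s=\theta\sqrt{n_0}/\lfloor n_0/B\rfloor$, which is negligible when $|\theta|\le m\sqrt{VL}$. For such $\theta$,
$$\log E\exp\{\theta\sqrt{n_0}\,u'(U-g)\}\le\tfrac12\theta^2u'Hu\{1+O(m^{-2})\}.$$
Letting $\theta\to0$ gives the variance bound. Taking $\theta=\pm x/\sqrt{u'Hu}$ gives the tail bound.

(c) For unit $u,v$, the kernel of $u'\hat Hv$ has sub-exponential norm $O(m^3)$. Hoeffding's argument and Bernstein's inequality give
$$P\{|u'(\hat H-H)v|>m^3x\}\le2e^{-\kappa Nx^2},\qquad 0\le x\le1 .$$
A union bound proves the second claim. A union bound over $1/4$-nets, with at most $(9ep/d)^{2d}$ pairs, gives $\|\hat H-H\|_{(d)}\lesssim m^3\sqrt{dL/N}$, which is negligible. By (a), $H$ is feasible in (5), so $\|\Omega-H\|_{(d)}\le2\|\hat H-H\|_{(d)}$.

For the variant in Section 5.2,
$$\|\Omega-H\|_{(d)}\le d\|\Omega-H\|_{(1)}\le2d\|\hat H-H\|_{(1)}\lesssim dm^3\sqrt{\log(ep)/N},$$
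which is again negligible. The objective in (5) is not used anywhere else. □

### A.5: Lemma 4 and the Proof

Condition also on the third fold, and put $r=g-\Omega h$. On each later fold,
$$Z=\Omega\beta_0+r+\zeta,\qquad \zeta=U-g .$$
We know only that $\|r\|\lesssim m\rho$, which is too large for (9). The next lemma shows that $r$ is small on the screened set, and that this set does not inflate the variances.

**Lemma 4** *Let $A_1=A\cap T$. Then*

*(a) $\|\beta_{0,\bar T}\|+\|r_T\|\lesssim\rho/m$;*

*(b) $\sum_{j\in A_1}\{v_j'Hv_j-(\mathcal I_A^{-1})_{jj}\}_+=o_p(V)$.*

Proof: For any set $D$, we have $\|\Pi_D\|\le2K$. The matrix $\Pi_D\Omega$ is the projection onto vectors supported on $D$, orthogonal in the inner product defined by $\Omega$.

*Step 1: coordinates selected by noise.* Put
$$\xi^{(k)}=\zeta^{(k)}-\Omega\Pi_{T_{k-1}}\zeta^{(k)}\quad(k\le m),\qquad \xi^{(m+1)}=\Pi_{T_m}\zeta^{(m+1)}.$$
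Each fold is independent of the preceding sets, so Lemma 3(b) gives $E(\xi_j^{(k)})^2\lesssim m^2/n$. Let
$$\mathcal N=\{j:|\xi_j^{(k)}|>\tau/(2m^2)\text{ for some }k\le m+1\}.$$
By Chebyshev's inequality, $P(j\in\mathcal N)\lesssim m^7/L$ for every $j$. The vector $r$ and the matrix $\Omega$ are fixed, and the columns of $\Omega$ have norm at most $2K$. Taking expectations shows that
$$\frac{\|r_{\mathcal N}\|^2}{\rho^2},\qquad \sum_k\frac{\|\xi_A^{(k)}\|^2}{\rho^2},\qquad \frac{\|\Omega_{\mathcal N,A}\|_F^2}{V}\qquad\text{are negligible}. \tag{19}$$
Here $\Omega_{\mathcal N,A}$ has rows in $\mathcal N$ and columns in $A$.

*Step 2: the remainder on the forward sets.* Put $z_k=\beta_0-\Pi_{T_k}\Omega\beta_0$ and $\Delta_k=z_k'\Omega z_k$. The $\Delta_k$ are nonincreasing, and $\Delta_0\le h'\Omega h\lesssim m^2\rho^2$. The vector thresholded at step $k$ is
$$\Omega z_{k-1}+(r-\Omega\Pi_{T_{k-1}}r)+\xi^{(k)}. \tag{20}$$
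The sum of its first two terms has norm $O(m\rho)$, so at most $O(m^6V)$ entries of that sum exceed $\tau/(2m^2)$ in absolute value. With (16), this gives $|T_m\setminus\mathcal N|\lesssim m^7V$.

Now write $r=(g-Hh)+(H-\Omega)h$. The first term has norm $O(\rho/m^3)$ by Lemma 3(a). Split $(A\cup T_m)\setminus\mathcal N$ and the support of $h$ into $O(m^7)$ pieces of size at most $d$. By Lemma 3(c), the norm of the second term on $(A\cup T_m)\setminus\mathcal N$ is a negligible multiple of $\rho$. With (19),
$$\|r_{A\cup T_m}\|\lesssim\rho/m^3. \tag{21}$$

*Step 3: progress of the forward steps.* On $A\setminus T_k$, the entries of (20) are at most $\tau/m^2$ in absolute value. By (19) and (21), simultaneously for all $k\le m$,
$$\|(\Omega z_{k-1})_{A\setminus T_k}\|\le2\rho/m^2 .$$
The vector $z_{k-1}$ is supported on $A\cup T_{k-1}$, and $\Omega z_{k-1}$ vanishes on $T_{k-1}$. Hence $\Delta_{k-1}\le\|z_{k-1}\|\,\|(\Omega z_{k-1})_A\|$, which gives
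$$\|(\Omega z_{k-1})_A\|^2\ge\Delta_{k-1}/(2K).$$
By Pythagoras' theorem,
$$\Delta_{k-1}-\Delta_k=(\Omega z_{k-1})'\Pi_{T_k}(\Omega z_{k-1})\ge\|(\Omega z_{k-1})_{T_k}\|^2/(2K).$$
Together these yield $\Delta_k\le\{1-1/(4K^2)\}\Delta_{k-1}+O(\rho^2/m^4)$. After $m$ steps, $\|z_m\|\lesssim\rho/m^2$.

*Step 4: the deletion step.* We have $\Pi_{T_m}Z^{(m+1)}=\beta_0+q+\xi^{(m+1)}$, where $q=\Pi_{T_m}r-z_m$ has norm $O(\rho/m^2)$. By (6),
$$\|\beta_{0,\bar T}\|\le\rho/m+\|q\|+\|\xi_A^{(m+1)}\|\lesssim\rho/m .$$
Since $T\subset T_m$, this and (21) prove (a). Moreover, each $j$ in $D=T\setminus(A\cup\mathcal N)$ has $|q_j|>\tau/(2m)$, so $|D|\lesssim V/m^2$.

*Step 5: the variances.* The matrix $\Pi_T-\Pi_{T\setminus D}$ has rank $|D|$ and bounded norm, so its squared Frobenius norm is $o(V)$.

Write $T\setminus D=A_1\cup\mathcal N_1$, where $\mathcal N_1\subset\mathcal N\setminus A$. Let $u_j$ be the $j$th coordinate vector. For $j\in A_1$,
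$$(\Pi_{A_1}-\Pi_{T\setminus D})u_j=\Pi_{T\setminus D}(\Omega\Pi_{A_1}u_j-u_j).$$
The last vector in parentheses vanishes on $A_1$. On $\mathcal N_1$ it is the $j$th column of $\Omega_{\mathcal N_1,A_1}\Omega_{A_1}^{-1}$. By (19), it follows that
$$\sum_{j\in A_1}\|v_j-\Pi_{A_1}u_j\|^2=o_p(V),$$
and hence
$$\sum_{j\in A_1}\left|v_j'Hv_j-(\Omega_{A_1}^{-1}H_{A_1}\Omega_{A_1}^{-1})_{jj}\right|=o_p(V).$$
By Lemma 3(a,c), the matrix in this display is within $o(1)$ of $\mathcal I_{A_1}^{-1}$ in operator norm. The Schur complement formula gives $(\mathcal I_{A_1}^{-1})_{jj}\le(\mathcal I_A^{-1})_{jj}$, which proves (b). □

### A.6: Proof of Proposition 2

For $j\in T$ we have $\|v_j\|\asymp1$. By Lemma 3(c), $\max_{j\in T}|\hat\sigma_j^2/(v_j'Hv_j)-1|$ is negligible, and in particular $\hat\sigma_j\asymp1$.

Condition on all the small folds, and put $W_j=0$ outside $T$. By Lemma 4(a),
$$W=\beta_0+q^*+\Pi_T\zeta^*,\qquad \|q^*\|\lesssim\rho/m, \tag{22}$$
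where $\zeta^*=U^*-g$ and $q^*=\Pi_T\Omega\beta_0-\beta_0+\Pi_Tr$.

*Coordinates in $A$.* By (8), for $j\in A_1$,
$$|\hat\beta_j-\beta_{0j}|\le\min(|\beta_{0j}|,\ \hat\sigma_j\gamma_{R_j}/\sqrt{n_*})+|W_j-\beta_{0j}|.$$
By (22) and Lemma 3(b), $\|(W-\beta_0)_A\|=o_p(\rho)$. This also bounds the error on $A\setminus T$. Next,
$$\gamma_k^2\le2\log(p/V)+3L/m+4\log_+(V/k).$$
The ranks are distinct, so $\sum_{j\in A_1}\log_+(V/R_j)\le\sum_{k\le V}\log(V/k)\le V$. Lemma 4(b) and $n_*/n\to1$ give
$$\sum_{j\in A_1}\left\{\frac n{n_*}\hat\sigma_j^2\gamma_{R_j}^2-2\log(p/V)(\mathcal I_A^{-1})_{jj}\right\}_+=o_p(VL).$$
The sum in (9) is $O(VL)$ and $n\rho^2=VL$. The triangle inequality therefore bounds $n\|(\hat\beta-\beta_0)_A\|^2$ by the right side of (9).

*Coordinates outside $A$.* For $j\in T$, put $\chi_j=\sqrt{n_*}\,v_j'\zeta^*/\hat\sigma_j$. Since $\gamma_1^2\le5VL$, Lemma 3(b) applies at all the thresholds. Markov's inequality for the number of exceedances gives
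$$P(|\chi|_{(k)}>\gamma_{2k})\le\frac{2p}k\exp[-\gamma_{2k}^2\{1-O(m^{-2})\}/2]\lesssim(k/p)^{1/(2m)}e^{-L/(3m)}.$$
The sum over $k=1,2,4,\dots$ up to $|T|$ is $O(me^{-L/(3m)})=o(1)$. By monotonicity, $|\chi|_{(k)}\le\gamma_k$ for all $k$, with probability tending to one.

Let $x_1\ge x_2\ge\cdots$ be the values of $\sqrt{n_*}|W_j|/\hat\sigma_j$ on $T\setminus A$. The $k$th has rank at most $k+V$ in $T$. Sorting is a contraction in $\ell_2$, so (8) and (22) give
$$n\|\hat\beta_{\bar A}\|^2\lesssim\sum_k(x_k-\gamma_{k+V})_+^2\lesssim n\|q^*\|^2+\sum_k(\gamma_k-\gamma_{k+V})^2 .$$
The first term is $O(VL/m^2)$. Since $\gamma_k^2\ge L/m$, the second is at most a constant times
$$\frac mL\sum_{k\ge1}\log^2(1+V/k)\le\frac{mV}{L}\int_0^\infty\log^2(1+1/x)\,dx .$$
Both terms are $o(VL)$, which proves (9). Finally, (10) follows because $\mathrm{tr}(\mathcal I_A^{-1})\ge V/K$. □

### A.7: Lemma 5 and the Proof

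The lower bound uses alternatives that are farther apart than $n^{-1/2}$. Under Condition 2 alone they need not be mutually absolutely continuous, so we compare them with a slightly enlarged reference law.

**Lemma 5** *Assume Conditions 1 and 2. Let $\theta\to0$, $n\theta^2\to\infty$ and $0<\theta_j\lesssim\theta$. Given $\bar\beta$, let $P_j$ be the law of $O=(X,C,Y^*,\delta)$ at $\bar\beta+\theta_ju_j$. For each $\varepsilon>0$ there is a law $Q$, not depending on $j$ and dominating every $P_j$, such that*
$$P_j^n\left\{\sum_{i=1}^n\log\frac{dP_j}{dQ}(O_i)>\tfrac12n\theta_j^2\mathcal J_{jj}(\bar\beta)+\varepsilon n\theta^2\right\}\to0,$$
*uniformly in $\bar\beta$ and $j$.*

Proof: Condition on $(X,C)$, and put $c=c(\bar\beta)$ and $x=\theta_ju_j'X$. The pair $(e(\bar\beta),\delta)$ has a density $p_x$ with respect to Lebesgue measure on $(-\infty,c]$ plus one atom. It equals $f(t-x)$ on the half-line and $S(c-x)$ at the atom.

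Fix a small $\nu>0$. In this proof, $o(x^2)$ denotes a term bounded by $x^2$ times a bounded function of $x$ that tends to zero at zero. That function may depend on $\nu$ but not on $c$.

By (12), $\sqrt S$ has a bounded and uniformly continuous derivative. Together with the continuity of translation in $L_2$ for $(\sqrt f)'$, this gives
$$\int\left(\sqrt{p_x}-\sqrt{p_0}-\tfrac12xs_c\sqrt{p_0}\right)^2=o(x^2),\qquad\int s_c^2p_0=i(c). \tag{23}$$
Here $s_c=-f'/f$ on the half-line and $s_c=\lambda(c)$ at the atom. Each $s_c$ is a conditional expectation of $-f'(\epsilon)/f(\epsilon)$, so the variables $s_c^2$ are uniformly integrable.

Let $\mathcal G=\{|\sqrt{p_x}-\sqrt{p_0}|<\nu\sqrt{p_0}\}$. Outside $\mathcal G$,
$$p_x+p_0\lesssim\nu^{-2}(\sqrt{p_x}-\sqrt{p_0})^2 .$$
Thus $\mathcal G^c$ has $p_0$-probability $O(x^2/\nu^2)$. Applying the same inequality again, with (23) and uniform integrability, gives
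$$\int_{\mathcal G^c}(p_x+p_0)=o(x^2). \tag{24}$$
On $\mathcal G$, use $z\log z-z+1\le\{2+O(\nu)\}(\sqrt z-1)^2$ with $z=p_x/p_0$. By (23) and (24),
$$\int_{\mathcal G}p_x\log\frac{p_x}{p_0}\le\{\tfrac12+O(\nu)\}x^2i(c)+o(x^2),\qquad\int_{\mathcal G}p_x\log^2\frac{p_x}{p_0}\lesssim x^2. \tag{25}$$

To construct $Q$, let $\omega_k$ be the probability density proportional to $t\mapsto\int_{t-k\theta}^{t+k\theta}\{(\sqrt f)'\}^2$, and put $\omega=\sum_{k\ge1}2^{-k}\omega_k$. For $|x|\le k\theta$, the Cauchy-Schwarz inequality gives
$$f(t-x)\le2f(t)+I_f\theta^2k^22^k\omega(t). \tag{26}$$
Let $Q$ be the law with coefficient $\bar\beta$ and error density $(f+\nu\theta^2\omega)/(1+\nu\theta^2)$. Integrating (26) gives the same comparison at the atom. Hence
$$\log\frac{dP_j}{dQ}\le1_{\mathcal G}\log\frac{p_x}{p_0}+\nu\theta^2+K_\nu(1+|u_j'X|)1_{\mathcal G^c},$$
where $K_\nu$ depends only on $\nu$, $K$ and $f$.

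Now average over $(X,C)$, using Condition 1. By (25), the first term has mean at most $\theta_j^2\mathcal J_{jj}(\bar\beta)/2+\{O(\nu)+o(1)\}\theta^2$ and variance $O(\theta^2)$. By (24), the last term has mean $o(\theta^2)$. Choose $\nu$ small in terms of $\varepsilon$. Chebyshev's inequality for the sum of the first terms, and Markov's inequality for the sum of the last, complete the proof. □

### A.8: Proof of Proposition 3

In this proof $\mathcal I=\mathcal I(0)$ and $\mathcal J=\mathcal J(0)$. By Lemma 1(b), at least half of the coordinates satisfy $\mathcal J_{jj}-\mathcal I_{jj}\lesssim1/p$. Among these, choose $V$ disjoint blocks of size $M=\lfloor p/(2V)\rfloor$. Fix $0<\varepsilon<\min(\eta,1)/2$ and put
$$\theta^2=\frac{\log M}{n},\qquad \theta_j^2=\frac{2(1-\varepsilon)\theta^2}{\mathcal I_{jj}}.$$
We use the usual independent-blocks prior for sparse means, as in Su and Candès (2016). Choose one coordinate $j$ uniformly from each block, set $\beta_j=\theta_j$, and set all other entries to zero. Let $\Theta_n$ be the support of this prior. Its members have squared norm $O(V\theta^2)=o(1)$.

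*The chosen coordinates cannot be identified.* Fix a block and reveal the entries outside it. Call the revealed vector $\bar\beta$. By Lemma 1(c), uniformly in $\bar\beta$ and in $j$ in the block,
$$\tfrac12n\theta_j^2\mathcal J_{jj}(\bar\beta)=\{1-\varepsilon+o(1)\}\log M .$$
By Lemma 5 with $\varepsilon/4$, the ratio $dP_j^n/dQ^n$ is at most $M^{1-\varepsilon/2}$ with $P_j^n$-probability tending to one. Every guess $\hat j$ therefore satisfies
$$\frac1M\sum_jP_j^n(\hat j=j)\le M^{-\varepsilon/2}\sum_jQ^n(\hat j=j)+o(1)=o(1).$$
Withholding $\bar\beta$ cannot make guessing easier. So the largest posterior probability in each block has expectation $o(1)$, uniformly over blocks. It follows that
$$E\|E(\beta\mid\text{data})\|^2=o(V\theta^2).$$

*The loss.* Project $\check\beta$ onto a ball about the origin, of radius $O(\sqrt V\theta)$, that contains $\Theta_n$. This does not increase its loss. The entries of $\beta$ are nonnegative, so
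$$E|\check\beta'\beta|\le E\sum_j|\check\beta_j|\,E(\beta_j\mid\text{data})=o(V\theta^2).$$
Writing $A=A(\beta)$, we obtain, uniformly over estimators,
$$n\|\check\beta-\beta\|^2\ge2(1-\varepsilon)\log M\sum_{j\in A}\frac1{\mathcal I_{jj}}-o_p(V\log M). \tag{27}$$

*The benchmark.* Let $D_A$ be the diagonal part of $\mathcal I_A$. Two distinct coordinates are both chosen with probability at most $M^{-2}$, and each row of $\mathcal I$ has norm at most $K$. Hence
$$E\|\mathcal I_A-D_A\|_F^2\le K^2V/M.$$
Also $|\mathrm{tr}(\mathcal I_A^{-1}-D_A^{-1})|\le K^2\sqrt V\|\mathcal I_A-D_A\|_F$. With Lemma 1(c), this gives
$$\mathrm{tr}\{\mathcal I(\beta)_A^{-1}\}=\sum_{j\in A}\frac1{\mathcal I_{jj}}+o_p(V).$$
Since $\log M/\log(p/V)\to1$ and $2\varepsilon<\eta$, (27) shows that the event in the proposition has prior-averaged probability tending to one, uniformly over estimators. The maximum over $\Theta_n$ is at least this average. □

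### A.9: Proof of Corollary 1

The entries of $X^{\otimes2}-\mathbf I_p$ on and above the diagonal are mutually orthogonal and have bounded variances. Bessel's inequality therefore gives
$$\|E[(X^{\otimes2}-\mathbf I_p)1\{c(\beta)\ge t\}]\|_F\lesssim1 .$$
Put $\iota=\int\phi^2G_\beta f=E_\beta\{\delta\phi(\epsilon)^2\}$. Integrating against $\phi^2f$ and using Lemma 1(b), we get $\|\mathcal I(\beta)-\iota\mathbf I_p\|_F\lesssim1$. As $p\to\infty$, Condition 3 then forces $\iota\asymp1$. Hence
$$\mathrm{tr}\{\mathcal I(\beta)_A^{-1}\}=V/\iota+O(\sqrt V)$$
for every $A$ of size $V$, and the claim follows. □
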